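# A sharp trade-off between worst-case guarantee and small-noise accuracy in suboptimal moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal moving horizon estimation (MHE) takes its robustness guarantee from an auxiliary observer and uses a few solver iterations to improve the observer's estimate. We determine how much of the guarantee this improvement costs. We consider unconstrained nonlinear systems with additive disturbances and bounded, Lipschitz Jacobians, and an observer with a quadratically bounded Lyapunov function. For any $\Gamma>1$, we construct a robustly stable scheme whose sum of squared errors is at most $\Gamma$ times the observer's worst-case bound, for all disturbances and any solver. Under Gaussian noise matched to the weights of this bound, one Gauss–Newton iteration per sample leaves at most the fraction $\max\{4/\Gamma-3,0\}^2$ of the observer's excess mean-square error over the conditional mean, plus a remainder. The remainder is an arbitrarily small multiple of the noise variance if the horizon is long and the noise is small enough. Linear examples show that no causal estimator can guarantee a smaller fraction. Hence, over this class, small-noise optimality costs exactly the factor $4/3$, or $2/\sqrt3$ in $\ell_2$-gain.

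## I. Introduction

Moving horizon estimation (MHE) is robustly stable for large classes of nonlinear systems if a nonconvex program is solved to global optimality at each sample [1]. Suboptimal MHE removes this requirement by means of an auxiliary observer. The observer supplies a candidate solution, and the solver's output is accepted only if it passes a test against this candidate [2], [3].

In the scheme of Schiller, Wu, and Müller [3], the guarantee approaches that of the observer as the horizon grows, and in simulations a single iteration is much more accurate than the observer. This raises a question: *how much of the observer's guarantee must be given up for a provable gain in accuracy?* It is not clear that a system-independent price exists. Already for linear systems, the mean-square optimal estimator can violate the observer's guarantee by an arbitrarily large factor (Section VI).

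*Related Work:* Auxiliary observers have been used in MHE as a dynamic constraint [3], [4], to define a confidence region [5], and to construct candidate solutions [2]. These works establish stability, but do not bound the distance to the mean-square optimal estimate. The performance bounds in [6] concern fully optimized MHE and an acausal benchmark.

For linear systems, average and worst-case performance are combined in mixed $H_2/H_\infty$ estimation [7] and regret-optimal filtering [8]. The closest work is by Hassibi and Kailath [9]. They showed for linear Gaussian models on a finite horizon that the least mean-square filter under an energy-gain bound is nonlinear and finite-dimensional. The idea of using a nonlinear filter to meet a pathwise gain bound with good average performance is theirs.

The estimate we certify is also classical. A Gauss–Newton step is a linearized Kalman smoother [10], and linearizing along an observer gives the exogenous Kalman filter [11]. The small-noise efficiency of extended Kalman filters [12] and the efficiency of one-step estimators [13] are well known.

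*Contribution:* We replace the cost decrease condition of [2], [3] by a test that compares the issued estimates with the current smoothed trajectory (Section III). For unconstrained systems with additive disturbances and bounded, Lipschitz Jacobians, and for the observer class of [3], we prove the following.

1. For any solver and horizon, the scheme is robustly stable and keeps the observer's bound on the sum of squared errors up to a prescribed factor $\Gamma>1$ (Theorem 1).
2. Under Gaussian noise matched to the weights of this bound, one Gauss–Newton iteration leaves at most the fraction
$$\varphi(\Gamma):=\max\{4/\Gamma-3,\,0\}^2$$
of the observer's excess mean-square error, up to a remainder that is negligible for long horizons and sufficiently small noise (Theorem 2, Corollary 1). For linear systems, the noise need not be small.
3. No causal estimator can guarantee a smaller fraction over this class, whatever its computational effort (Theorem 3).

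To our knowledge, this trade-off and the constant $4/3$ are new even for linear time-invariant systems.

*Notation:* We write $\|x\|$ for the Euclidean norm and $\|x\|_S^2=x^\top Sx$. Bold letters denote finite sequences stacked into a vector, and $\|\mathbf a\|_S^2=\sum_j\|a_j\|_S^2$. For a random vector $X$, let $|X|_q=(\mathbb E\|X\|^q)^{1/q}$. The indicator of an event $\Omega$ is $1_\Omega$.

## II. Setup and Preliminaries

The system is
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t,u_t)+v_t, \tag{1}$$
with $x_t,w_t\in\mathbb R^n$, $y_t,v_t\in\mathbb R^p$, and a known deterministic input $u_t$. A *causal estimator* computes $\hat x_t$ as a Borel function of an initial guess $\hat x_0$ and of $y_0,\dots,y_{t-1}$. We are given an auxiliary observer
$$z_{t+1}=g_t(z_t,u_t,y_t),\qquad z_0=\hat x_0, \tag{2}$$
where $g_t$ is Borel but need not be continuous.

**Assumption 1 (Observer).** There are a function $V_{\rm o}$ and matrices $P,S,Q,R\succ0$ such that, for all $t,z,x,u,w,v$,
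$$0\le V_{\rm o}(z,x)\le\|z-x\|_P^2, \tag{3a}$$
$$V_{\rm o}\big(g_t(z,u,h(x,u)+v),\,f(x,u)+w\big)\le V_{\rm o}(z,x)-\|z-x\|_S^2+\|w\|_Q^2+\|v\|_R^2. \tag{3b}$$

For system (1), this follows from [3, Ass. 1] with $P=P_2$ and $S=(1-\eta)P_1$, after enlarging $Q,R$ if they are singular. The function $V_{\rm o}$ need not be quadratic or smooth.

Setting $w=v=0$ in (3b) gives $V_{\rm o}(z,x)\ge\|z-x\|_S^2$. Let $d_t:=\|w_t\|_Q^2+\|v_t\|_R^2$, and fix $\eta\in(0,1)$ with $(1-\eta)P\preceq S$. Then
$$\|z_t-x_t\|_S^2\le V_{\rm o}(z_t,x_t)\le\eta^tV_{\rm o}(\hat x_0,x_0)+\sum_{j<t}\eta^{t-j-1}d_j. \tag{4}$$

**Definition 1 (Guarantees).** An estimator is *robustly globally exponentially stable* (RGES) if there are $C>0$ and $\bar\eta\in(0,1)$ with
$$\|\hat x_t-x_t\|^2\le C\Big(\bar\eta^t\|\hat x_0-x_0\|^2+\sum_{j<t}\bar\eta^{t-j-1}d_j\Big).$$
It is *$\Gamma$-robust* if
$$\sum_{t=0}^T\|\hat x_t-x_t\|_S^2\le\Gamma\Big(V_{\rm o}(\hat x_0,x_0)+\sum_{t=0}^{T-1}d_t\Big). \tag{5}$$
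Both bounds are required for all times, initial conditions, and disturbance sequences.

Summing (3b) shows that the observer is $1$-robust. Thus $\Gamma$ measures how much of its guarantee is lost.

**Assumption 2 (Smoothness).** The functions $f,h$ are differentiable in $x$. Uniformly in $u$, their Jacobians are bounded by $L$ and are Lipschitz in $x$ with constant $\ell\ge0$.

The next assumption is used only to measure accuracy.

**Assumption 3 (Noise).** The variables $x_0$, $w_t\sim\mathcal N(0,\sigma^2Q^{-1})$, and $v_t\sim\mathcal N(0,\sigma^2R^{-1})$, $t\ge0$, are independent, with $\sigma>0$ and $|x_0|_4<\infty$.

Matching the weights to the covariances is standard in mixed $H_2/H_\infty$ problems. Given positive definite covariances, it can be arranged by enlarging $Q,R$ in (3b), and (5) then refers to the enlarged weights.

Let $\mathcal Y_t$ be the $\sigma$-algebra generated by $y_0,\dots,y_{t-1}$, and let $x_t^\star=\mathbb E[x_t\mid\mathcal Y_t]$. The *excess error* of a causal estimator is
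$$\mathcal E(\hat x):=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\hat x_t-x_t^\star\|_S^2. \tag{6}$$
Each summand is the mean-square error of $\hat x_t$ minus the least possible one. By (4), $\mathcal E(z)$ is at most a constant times $\sigma^2$.

## III. Suboptimal Moving Horizon Estimation

Fix a horizon $M\ge1$. The estimation window is restarted every $M$ samples. At time $t=t_0+k$, where $t_0$ is a multiple of $M$ and $0\le k<M$, it covers $t_0,\dots,t$. Within a window, we count indices from $t_0$.

We describe a state sequence by its deviation $\mathbf a=(a_0,\dots,a_k)$ from the observer trajectory. The weighted disturbances that make this sequence consistent with the data are $\mathbf r(\mathbf a)=(r_j(\mathbf a))_{j<k}$, where
$$r_j(\mathbf a)=\begin{bmatrix}Q^{1/2}\big(z_{j+1}+a_{j+1}-f(z_j+a_j,u_j)\big)\\ R^{1/2}\big(y_j-h(z_j+a_j,u_j)\big)\end{bmatrix}.$$
The MHE cost is
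$$J_k(\mathbf a)=\|a_0\|_P^2+\|\mathbf r(\mathbf a)\|^2. \tag{7}$$
The candidate solution is the observer trajectory $\mathbf a=0$, with cost $J_k^0=\|\mathbf r(0)\|^2$.

Let $A_j,C_j$ be the Jacobians of $f,h$ at $(z_j,u_j)$. The linearization of $\mathbf r$ at the candidate is
$$\bar{\mathbf r}(\mathbf a)=\mathbf r(0)+B\mathbf a,\qquad (B\mathbf a)_j=\begin{bmatrix}Q^{1/2}(a_{j+1}-A_ja_j)\\-R^{1/2}C_ja_j\end{bmatrix}.$$
One Gauss–Newton iteration minimizes $\bar J_k(\mathbf a)=\|a_0\|_P^2+\|\bar{\mathbf r}(\mathbf a)\|^2$ and returns
$$\mathbf s=(s_{0|k},\dots,s_{k|k})=-H_k^{-1}B^\top\mathbf r(0),\qquad H_k=B^\top B+\operatorname{diag}(P,0,\dots,0). \tag{8}$$
The matrix $H_k$ is positive definite and block tridiagonal, so the effort is linear in $k$.

The test has two parameters $\lambda,\varepsilon\in(0,1]$ and uses the taper $\chi_j=\min\{1,\varepsilon j,\varepsilon(k-j)\}$.

**Definition 2 (Suboptimal estimator).** Let $\delta_0,\dots,\delta_{k-1}$ be the corrections already applied in the current window, and let an arbitrary solver propose $\delta_k\in\mathbb R^n$. The proposal is accepted if
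$$\ell^2J_k^0\le\varepsilon^4, \tag{9a}$$
$$Z_k:=\sum_{j=0}^k\delta_j^\top S\,(\delta_j-\lambda\chi_js_{j|k})\le\varepsilon J_k^0. \tag{9b}$$
Otherwise it is replaced by $\delta_k=0$. The estimate is $\hat x_k=z_k+\delta_k$.

If we ignore the taper and the tolerance, (9b) with $\lambda=1$ reads $\|\mathbf s-\boldsymbol\delta\|_S^2+\|\boldsymbol\delta\|_S^2\le\|\mathbf s\|_S^2$. The issued estimates must therefore be closer to the smoothed trajectory than the observer was, by a margin equal to the energy of the corrections.

Our accuracy results concern the *single-iteration proposal*
$$\delta_k=\lambda m_k,\qquad m_k:=s_{k|k}. \tag{10}$$

## IV. $M$-Step Lyapunov Function

In this section, $c$ denotes positive constants that may change from line to line. They depend only on $n,p,P,S,Q,R,L,\lambda$, and in particular not on $M,k,\ell,\varepsilon$.

Assumption 2 and $\sum_j\|a_j\|^4\le\|\mathbf a\|^4$ give
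$$\|B\mathbf a\|+\|\mathbf r(\mathbf a)-\mathbf r(0)\|\le c\|\mathbf a\|_S,\qquad \|\mathbf r(\mathbf a)-\bar{\mathbf r}(\mathbf a)\|\le c\ell\|\mathbf a\|_S^2. \tag{11}$$
Write $V_j(a)=V_{\rm o}(z_j,z_j+a)$. Every sequence $z_j+a_j$ is a trajectory of (1) that produces the measured outputs for suitable disturbances. Hence (3b) yields, for *every* $\mathbf a$,
$$\|a_j\|_S^2\le V_j(a_j)-V_{j+1}(a_{j+1})+\|r_j(\mathbf a)\|^2,\qquad j<k. \tag{12}$$
The observer's error bound on the window is thus
$$D_k(\mathbf a):=V_0(a_0)-V_k(a_k)+\|a_k\|_S^2+\|\mathbf r(\mathbf a)\|^2.$$

**Lemma 1.** Let Assumptions 1 and 2 hold. Then, for all $\mathbf a$,
$$\|\mathbf a\|_S^2\le D_k(\mathbf a)\le J_k(\mathbf a),\qquad J_k^0\le cD_k(\mathbf a). \tag{13}$$
Moreover, there is $\varepsilon_1\in(0,1]$, independent of $M$ and $\ell$, such that $\varepsilon\le\varepsilon_1$ and (9a) imply
$$\|\mathbf a\|_S^2\le4\,\mathbf a^\top H_k\mathbf a\ \text{ for all }\mathbf a,\qquad\|\mathbf s\|_S^2\le4J_k^0. \tag{14}$$

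*Proof.* The first inequality in (13) is the sum of (12). The second follows from (3a) and $V_k(a_k)\ge\|a_k\|_S^2$. Since $\|\mathbf r(\mathbf a)\|^2\le D_k(\mathbf a)+\|a_k\|_P^2\le cD_k(\mathbf a)$, the third follows from (11).

By (13), (11), and the triangle inequality,
$$\|\mathbf a\|_S\le\sqrt{J_k(\mathbf a)}\le\sqrt{\mathbf a^\top H_k\mathbf a}+\sqrt{J_k^0}+c\ell\|\mathbf a\|_S^2.$$
If $\ell>0$, scale $\mathbf a$ so that $\|\mathbf a\|_S=\varepsilon/\ell$. By (9a), the last two terms add up to at most $(1+c)\varepsilon\|\mathbf a\|_S\le\|\mathbf a\|_S/2$ for small $\varepsilon$. If $\ell=0$, let the scale tend to infinity. Homogeneity gives the first claim in (14). The second follows from $\mathbf s^\top H_k\mathbf s=J_k^0-\bar J_k(\mathbf s)\le J_k^0$. ∎

The next lemma is the source of the constant $4/3$. We apply the observer's inequality to two other trajectories that explain the same data: the smoothed trajectory, and one obtained by extrapolating from it past the true trajectory.

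**Lemma 2.** Let Assumptions 1 and 2 hold and $\varepsilon\le\varepsilon_1$. If $\boldsymbol\delta=(\delta_0,\dots,\delta_k)$ satisfies (9), then, for all $\mathbf a$,
$$\|\mathbf a-\boldsymbol\delta\|_S^2\le\Big(\frac4{4-\lambda}+c\varepsilon\Big)D_k(\mathbf a). \tag{15}$$

*Proof.* Write $D=D_k(\mathbf a)$ and $s_j=s_{j|k}$. Condition (9b) gives $\|\boldsymbol\delta\|_S^2\le\|\boldsymbol\delta\|_S\|\mathbf s\|_S+J_k^0$, so $\|\boldsymbol\delta\|_S\le3\sqrt{J_k^0}$ by (14).

If $\ell^2D>\varepsilon^2$, then (9a) gives $J_k^0\le\varepsilon^2D$. Hence $\|\mathbf a-\boldsymbol\delta\|_S\le(1+3\varepsilon)\sqrt D$, which implies (15).

Now let $\ell^2D\le\varepsilon^2$, and define
$$\theta_j=\frac{\lambda\chi_j}2,\qquad a_j'=\frac{a_j-\theta_js_j}{1-\theta_j},\qquad\omega_j=(1-\theta_j)^2,\qquad\tau=\frac\lambda{4-\lambda}.$$
Then $\theta_0=\theta_k=0$, $0\le\theta_j\le1/2$, and $|\theta_{j+1}-\theta_j|\le\varepsilon$. By Lemma 1, the sequences $\mathbf a,\mathbf a',\mathbf s$ have norm at most $c\sqrt D$.

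*Step 1: Splitting the error.* We have $a_j-\delta_j=(1-\theta_j)a_j'-(\delta_j-\theta_js_j)$. Young's inequality gives
$$\|a_j-\delta_j\|_S^2\le(1+\tau)\Big(\omega_j\|a_j'\|_S^2+\tau^{-1}\|\delta_j-\theta_js_j\|_S^2\Big).$$
The last squared norm equals $\theta_j^2\|s_j\|_S^2$ plus the $j$-th summand of $Z_k$. Since $\theta_j/(2-\theta_j)\le\tau$, we have $\tau^{-1}\theta_j^2\le\theta_j(2-\theta_j)=1-\omega_j$. Summing over $j$ and using (9b) and (13), we obtain
$$\|\mathbf a-\boldsymbol\delta\|_S^2\le\frac4{4-\lambda}\,\Sigma+c\varepsilon D,\qquad\Sigma:=\sum_{j=0}^k\Big(\omega_j\|a_j'\|_S^2+(1-\omega_j)\|s_j\|_S^2\Big). \tag{16}$$

*Step 2: Applying the observer's inequality.* Multiply (12) for $\mathbf a'$ by $\omega_j$, multiply (12) for $\mathbf s$ by $1-\omega_j$, and sum by parts. At the ends, $\omega_0=\omega_k=1$, $a_0'=a_0$, and $a_k'=a_k$. The remaining terms involving $V_j$ add up to
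$$\sum_{j=1}^k(\omega_j-\omega_{j-1})\big(V_j(a_j')-V_j(s_j)\big)\le c\varepsilon D$$
by (3a). Therefore
$$\Sigma\le V_0(a_0)-V_k(a_k)+\|a_k\|_S^2+W+c\varepsilon D, \tag{17}$$
where $W:=\sum_{j<k}\big(\omega_j\|r_j(\mathbf a')\|^2+(1-\omega_j)\|r_j(\mathbf s)\|^2\big)$.

*Step 3: Comparing disturbance energies.* Let $\Theta$ multiply the $j$-th block of a sequence by $\theta_j$. Write $\approx$ for equality up to a vector of norm at most $c\varepsilon\sqrt D$.

By (11) and $\ell\sqrt D\le\varepsilon$, we have $\mathbf r\approx\bar{\mathbf r}$ at each of $\mathbf a,\mathbf a',\mathbf s$, and all these residuals have norm at most $c\sqrt D$. For any $\mathbf b$, the only nonzero part of the $j$-th block of $(B\Theta-\Theta B)\mathbf b$ is $(\theta_{j+1}-\theta_j)Q^{1/2}b_{j+1}$. Hence $\|B\Theta-\Theta B\|\le c\varepsilon$.

From $\mathbf a=\mathbf a'+\Theta(\mathbf s-\mathbf a')$, we get $\bar{\mathbf r}(\mathbf a)\approx\bar{\mathbf r}(\mathbf a')+\Theta\big(\bar{\mathbf r}(\mathbf s)-\bar{\mathbf r}(\mathbf a')\big)$. This gives $(I-\Theta)\mathbf r(\mathbf a')\approx\bar{\mathbf r}(\mathbf a)-\Theta\bar{\mathbf r}(\mathbf s)$, and so
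$$\begin{aligned}W&\le\|\bar{\mathbf r}(\mathbf a)-\Theta\bar{\mathbf r}(\mathbf s)\|^2+\bar{\mathbf r}(\mathbf s)^\top(2\Theta-\Theta^2)\bar{\mathbf r}(\mathbf s)+c\varepsilon D\\&=\|\bar{\mathbf r}(\mathbf a)\|^2-2\,\bar{\mathbf r}(\mathbf s)^\top\Theta B(\mathbf a-\mathbf s)+c\varepsilon D\\&\le\|\mathbf r(\mathbf a)\|^2-2\,\bar{\mathbf r}(\mathbf s)^\top B\Theta(\mathbf a-\mathbf s)+c\varepsilon D.\end{aligned}$$
Since $\mathbf s$ minimizes $\bar J_k$, we have $\bar{\mathbf r}(\mathbf s)^\top B\mathbf b=0$ whenever $b_0=0$. As $\theta_0=0$, the middle term vanishes. Thus (17) gives $\Sigma\le(1+c\varepsilon)D$, and (16) proves (15). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, $\lambda\in(0,1]$, and $\Gamma>4/(4-\lambda)$. There is $\varepsilon_0\in(0,\varepsilon_1]$ such that the following holds for all $\varepsilon\le\varepsilon_0$, all $M\ge1$, and any solver. At each multiple $t$ of $M$, the estimator of Definition 2 satisfies
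$$V_{\rm o}(\hat x_{t+M},x_{t+M})\le V_{\rm o}(\hat x_t,x_t)+\sum_{j=t}^{t+M-1}\Big(d_j-\frac1\Gamma\|\hat x_j-x_j\|_S^2\Big). \tag{18}$$
Moreover, it is $\Gamma$-robust and RGES.

*Proof.* Choose $\varepsilon_0$ so that the factor in (15) is at most $\Gamma$. Fix a window, let $e_j=x_j-z_j$, and write $D_k=D_k(e_0,\dots,e_k)$. Note that $\|r_j(\mathbf e)\|^2=d_j$. We claim that
$$\sum_{j=0}^k\|\hat x_j-x_j\|_S^2\le\Gamma D_k,\qquad0\le k<M. \tag{19}$$
For $k=0$, the test forces $\delta_0=0$, and $D_0=\|e_0\|_S^2$. If the proposal at $k\ge1$ is accepted, (19) is Lemma 2. If it is rejected, the left side grows by $\|e_k\|_S^2$, while $D_k-D_{k-1}\ge\|e_k\|_S^2$ by (12). This proves (19) by induction.

By (3b), $D_{M-1}\le V_0(e_0)-V_M(e_M)+\sum_{j<M}d_j$. Since $\hat x_t=z_t$ at the start of each window, (18) follows. We also have $D_k\le V_0(e_0)+\sum_{j<k}d_j$. Summing (18) over the completed windows and applying (19) to the current one gives (5).

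Finally, (19) and (4) give, in absolute time,
$$\|\hat x_t-x_t\|_S^2\le\Gamma\eta^{-M}\Big(\eta^tV_{\rm o}(\hat x_0,x_0)+\sum_{j<t}\eta^{t-j-1}d_j\Big),$$
which implies RGES. ∎

## V. Accuracy of a Single Iteration

Up to and including Theorem 2, Assumptions 1–3 hold, $\varepsilon\le\varepsilon_1$, and the proposal is (10). The constants $c$ may now also depend on $\varepsilon$, but not on $M,k,\ell,\sigma$.

Let $e_j=x_j-z_j$ and $\nu_j=y_j-h(z_j,u_j)$. By (4), all but finitely many windows satisfy
$$|e_j|_4+|\nu_j|_4+|r_j(0)|_4+|r_j(\mathbf e)|_4\le c\sigma. \tag{20}$$
Only these windows affect (6), and we fix one of them.

Let $\Omega_k\in\mathcal Y_k$ be the event (9a). These events decrease with $k$. Outside $\Omega_k$ the proposal is rejected, so we may redefine $\mathbf s=0$ there.

We use the standard decay of banded inverses [14]. If $K$ is symmetric and block tridiagonal with $c_1I\preceq K\preceq c_2I$, then the series $K^{-1}=c_2^{-1}\sum_{l\ge0}(I-K/c_2)^l$ gives
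$$\|(K^{-1})_{ij}\|\le c_1^{-1}(1-c_1/c_2)^{|i-j|}. \tag{21}$$
By (11) and (14), this applies to $H_k$ on $\Omega_k$ with uniform $c_1,c_2$. Let $\rho\in[1/2,1)$ be a common decay rate for all uses of (21) below. From (8) and (20),
$$\|s_{j|k}\|\le c\sum_{i<k}\rho^{|i-j|}\|r_i(0)\|,\qquad\text{so}\qquad|s_{j|k}|_4+|\delta_j|_4\le c\sigma. \tag{22}$$

We first show that one iteration nearly computes the conditional mean.

**Lemma 3.** The bias $b_k:=1_{\Omega_k}\big(\mathbb E[e_k\mid\mathcal Y_k]-m_k\big)$ satisfies $|b_k|_2\le c\sigma(\rho^k+\ell\sigma)$.

*Proof.* Let $\boldsymbol\zeta=\frac12\nabla\bar J_k(\mathbf e)$. On $\Omega_k$, we have $\mathbf e-\mathbf s=H_k^{-1}\boldsymbol\zeta$. Since $H_k$ and $\mathbf s$ are $\mathcal Y_k$-measurable, (21) gives
$$|b_k|_2\le c\sum_{j=0}^k\rho^{k-j}\,\big|\mathbb E[\zeta_j\mid\mathcal Y_k]\big|_2. \tag{23}$$
By (20), $|\zeta_0|_2\le c\sigma$.

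Given $\mathcal Y_k$ and $e_0$, the density of $(e_1,\dots,e_k)$ is proportional to $\exp(-\|\mathbf r(\mathbf e)\|^2/2\sigma^2)$. It has Gaussian tails by (13), and the gradient of its exponent grows at most linearly. Its partial derivatives therefore integrate to zero. With $B'$ denoting the Jacobian of $\mathbf r$ at $\mathbf e$, this means that
$$\mathbb E\big[(B'^\top\mathbf r(\mathbf e))_j\mid\mathcal Y_k\big]=0,\qquad1\le j\le k.$$
For these $j$, we have $\zeta_j=(B^\top\bar{\mathbf r}(\mathbf e))_j$. By Assumption 2,
$$\big\|\zeta_j-(B'^\top\mathbf r(\mathbf e))_j\big\|\le c\ell\big(\|e_{j-1}\|^2+\|e_j\|^2+\|e_j\|\sqrt{d_j}\big).$$
Hence $|\mathbb E[\zeta_j\mid\mathcal Y_k]|_2\le c\ell\sigma^2$ for $j\ge1$. Inserting these bounds in (23) proves the claim. ∎

Next we show that the test rarely intervenes. The reason is that $Z_k$ is nearly a martingale, whereas $J_k^0$ grows linearly.

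**Lemma 4.** For $1\le k<M$, the proposal at index $k$ is rejected with probability $\pi_k\le c\,(k^{-1/2}+k\ell^2\sigma^2)$.

*Proof.* By (20) and Markov's inequality, (9a) fails with probability at most $ck\ell^2\sigma^2$.

For the right side of (9b), note that
$$J_k^0\ge\sum_{j<k}\|\nu_j\|_R^2\ge\sum_{j<k}\big(\|v_j\|_R^2+2v_j^\top R(\nu_j-v_j)\big).$$
Here $\nu_j-v_j=h(x_j,u_j)-h(z_j,u_j)$ is determined by the initial state and the noise before time $j$. Given these, the $j$-th summand has mean $p\sigma^2$. Its second moment is at most $c\sigma^4$. Chebyshev's inequality gives
$$\mathbb P(J_k^0<k\sigma^2/2)\le c/k. \tag{24}$$

For the left side of (9b), each $\delta_j$ is either $0$ or $\lambda m_j$. Thus
$$Z_k=\lambda\sum_{j<k}\delta_j^\top S(m_j-s_{j|k})+\lambda\sum_{j\le k}(1-\chi_j)\,\delta_j^\top Ss_{j|k}. \tag{25}$$
The second sum has at most $2/\varepsilon+2$ nonzero terms. By (22), its expected absolute value is at most $c\sigma^2$.

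To treat the first sum, observe that minimizing $\bar J_{i+1}$ over $a_{i+1}$ leaves $\bar J_i(\mathbf a)+\|\nu_i-C_ia_i\|_R^2$. On $\Omega_{i+1}$, it follows that
$$s_{j|i+1}-s_{j|i}=G_{ji}\,\tilde\nu_i\quad(j\le i),\qquad\tilde\nu_i:=\nu_i-C_im_i,$$
where $G_{ji}=1_{\Omega_i}(K_i^{-1})_{ji}C_i^\top R$ and $K_i=H_i+\operatorname{diag}(0,\dots,0,C_i^\top RC_i)$. The matrix $G_{ji}$ is $\mathcal Y_i$-measurable, and $\|G_{ji}\|\le c\rho^{i-j}$ by (21). On $\Omega_k$, the first sum in (25) therefore equals
$$-\sum_{i<k}\psi_i^\top\tilde\nu_i,\qquad\psi_i:=\sum_{j\le i}G_{ji}^\top S\delta_j.$$
The vector $\psi_i$ is $\mathcal Y_i$-measurable, vanishes outside $\Omega_i$, and satisfies $|\psi_i|_4\le c\sigma$. Also, $\tilde\nu_i$ is $\mathcal Y_{i+1}$-measurable with $|\tilde\nu_i|_4\le c\sigma$.

The terms $\psi_i^\top(\tilde\nu_i-\mathbb E[\tilde\nu_i\mid\mathcal Y_i])$ are martingale differences, so their sum has $L^2$-norm at most $c\sigma^2\sqrt k$. On $\Omega_i$, Assumption 2 gives
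$$\big\|\mathbb E[\tilde\nu_i\mid\mathcal Y_i]-C_ib_i\big\|\le\ell\,\mathbb E\big[\|e_i\|^2\mid\mathcal Y_i\big].$$
By Lemma 3, $|\psi_i^\top\mathbb E[\tilde\nu_i\mid\mathcal Y_i]|_1\le c\sigma^2(\rho^i+\ell\sigma)$. Altogether,
$$|1_{\Omega_k}Z_k|_1\le c\sigma^2(\sqrt k+k\ell\sigma).$$
Hence $\Omega_k\cap\{Z_k>\varepsilon k\sigma^2/2\}$ has probability at most $c(k^{-1/2}+\ell\sigma)$. Combining this with (24), the bound for (9a), and $\ell\sigma\le1/k+k\ell^2\sigma^2$ proves the lemma. ∎

**Theorem 2.** Let Assumptions 1–3 hold and $\varepsilon\le\varepsilon_1$. The estimator of Definition 2 with proposal (10) satisfies
$$\sqrt{\mathcal E(\hat x)}\le(1-\lambda)\sqrt{\mathcal E(z)}+c\,\sigma\big(M^{-1/2}+M\ell^2\sigma^2\big)^{1/4}, \tag{26}$$
where $c$ does not depend on $M$, $\ell$, $\sigma$, the input, or the initial condition.

*Proof.* Let $\mathcal A_k\subseteq\Omega_k$ be the event of acceptance, and let $\bar e_k=x_k^\star-z_k=\mathbb E[e_k\mid\mathcal Y_k]$. On $\mathcal A_k$, we have $m_k=\bar e_k-b_k$. Hence
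$$\hat x_k-x_k^\star=(1-\lambda)(z_k-x_k^\star)-\lambda(1-1_{\mathcal A_k})\bar e_k-\lambda1_{\mathcal A_k}b_k.$$
Put $\Delta=M^{-1/2}+M\ell^2\sigma^2$. By the Cauchy–Schwarz inequality and (20), the second term has mean square at most $c\sigma^2\sqrt{\pi_k}$. By Lemma 4, the window average of $\pi_k$ is at most $c\Delta$, so that of $\sqrt{\pi_k}$ is at most $c\sqrt\Delta$.

By Lemma 3 and the bound $|b_k|_2\le c\sigma$ from (20) and (22), the window average of $|b_k|_2^2$ is at most $c\sigma^2\min\{1,\Delta\}\le c\sigma^2\sqrt\Delta$. Minkowski's inequality now gives (26). ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, $\Gamma>1$, and $\alpha>0$. There are $\lambda,\varepsilon,M$ and $\sigma_0\in(0,\infty]$ such that the estimator with proposal (10) is RGES and $\Gamma$-robust and, under Assumption 3 with any $\sigma<\sigma_0$, satisfies
$$\mathcal E(\hat x)\le\varphi(\Gamma)\,\mathcal E(z)+\alpha\sigma^2. \tag{27}$$
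If $\ell=0$, one can take $\sigma_0=\infty$.

*Proof.* Let $\lambda^*=\min\{1,4-4/\Gamma\}$, so that $(1-\lambda^*)^2=\varphi(\Gamma)$. Every $\lambda\in(0,\lambda^*)$ satisfies $4/(4-\lambda)<\Gamma$. Since $\mathcal E(z)/\sigma^2$ is bounded, we can fix such a $\lambda$ with $(1-\lambda)^2\mathcal E(z)\le\varphi(\Gamma)\mathcal E(z)+\alpha\sigma^2/2$ for all $\sigma$. Take $\varepsilon$ from Theorem 1. In (26), first choose $M$ large and then, if $\ell>0$, choose $\sigma_0$ small. ∎

The optimal mean-square error is at least $\sigma^2\operatorname{tr}(SQ^{-1})$, so the last term in (27) is an arbitrarily small relative error. We now show that $\varphi$ cannot be improved.

**Theorem 3.** Let $1\le\Gamma<4/3$ and $0\le\varphi'<\varphi(\Gamma)$. There are a linear time-invariant system with $n=3$, $p=1$ and an observer satisfying Assumption 1 with the following property. Under Assumption 3 with $x_0=\hat x_0=0$ and any $\sigma$, the ratio $\mathcal E(z)/\sigma^2$ is a positive constant, and every causal $\Gamma$-robust estimator satisfies $\mathcal E(\hat x)\ge\varphi'\mathcal E(z)$.

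*Proof.* Let $\gamma=\sqrt\Gamma$ and $\mu\in(0,1)$. With superscripts denoting components, consider
$$x_{t+1}=\big(w_t^{(1)},\ w_t^{(2)},\ x_t^{(2)}+w_t^{(3)}\big),\qquad y_t=\tfrac12\sqrt{4-\Gamma}\,x_t^{(1)}+\tfrac12\gamma\,x_t^{(2)}+v_t.$$
Take the observer $z_{t+1}=(0,0,z_t^{(2)})$, the function $V_{\rm o}=\|z-x\|_P^2$, and
$$P=\operatorname{diag}\big(1,1,(1-\mu)^2\big),\quad S=\operatorname{diag}\big(1,\mu,(1-\mu)^2\big),\quad Q=\operatorname{diag}(1,1,1/\mu),\quad R=1/\mu.$$
Inequality (3b) follows from $(a+b)^2\le a^2/(1-\mu)+b^2/\mu$.

Here $z_t\equiv0$. The outputs are independent, and for $t\ge1$ they have variance $\sigma_y^2=(1+\mu)\sigma^2$. For $t\ge1$,
$$x_{t+1}^\star=(0,0,\vartheta y_t),\qquad\vartheta=\frac\gamma{2(1+\mu)},\qquad\text{so}\qquad\sqrt{\mathcal E(z)}=(1-\mu)\vartheta\sigma_y.$$

We construct a second explanation of the same data. Let $\beta_1=\sqrt{4-\Gamma}$ and $\beta_2=(\Gamma-2)/\gamma$. Then
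$$\tfrac12\sqrt{4-\Gamma}\,\beta_1+\tfrac12\gamma\beta_2=1,\qquad\Gamma(\beta_1^2+\beta_2^2)-\beta_1^2=\Gamma. \tag{28}$$
By the first identity, any output sequence is also produced from $x_0=0$ by $v_0=y_0$ and, for $t\ge1$, by $w_{t-1}=(\beta_1y_t,\beta_2y_t,0)$ and $v_t=0$. The estimator returns the same estimates for these disturbances. Hence (5) implies
$$\sum_{t=1}^T\big(\hat x_t^{(1)}-\beta_1y_t\big)^2+(1-\mu)^2\sum_{t=1}^{T-1}\big(\hat x_{t+1}^{(3)}-\beta_2y_t\big)^2\le\Gamma\Big(\frac{y_0^2}\mu+(\beta_1^2+\beta_2^2)\sum_{t=1}^Ty_t^2\Big).$$
Take expectations under Assumption 3. By causality, $\hat x_t^{(1)}$ is independent of $y_t$, so each term of the first sum has mean at least $\beta_1^2\sigma_y^2$. The second identity in (28) then gives
$$(1-\mu)^2\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T-1}\mathbb E\big(\hat x_{t+1}^{(3)}-\beta_2y_t\big)^2\le\Gamma\sigma_y^2.$$
By Minkowski's inequality, $(1-\mu)(\vartheta-\beta_2)\sigma_y\le\gamma\sigma_y+\sqrt{\mathcal E(\hat x)}$. Thus
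$$\sqrt{\frac{\mathcal E(\hat x)}{\mathcal E(z)}}\ge1-\frac{\beta_2}\vartheta-\frac\gamma{(1-\mu)\vartheta}.$$
The right side tends to $4/\Gamma-3$ as $\mu\to0$, so a small $\mu$ proves the claim. ∎

**Remark 1 (The price of accuracy).** At $\Gamma=4/3$, Corollary 1 makes the excess error an arbitrarily small multiple of $\sigma^2$ for small noise. By Theorem 3, no smaller $\Gamma$ does so for all systems. The corresponding increase of the $\ell_2$-gain bound is about $15.5\%$. Under the same conditions, an increase of $7\%$ ($\Gamma=8/7$) already removes three quarters of the excess error, up to the remainder in (27).

**Remark 2 (Linear systems).** If $\ell=0$, one may use a single window that is never restarted. The proof of (5) is unchanged. Lemmas 3 and 4 hold with constants that also depend on $|e_0|_4/\sigma$, so $|b_k|_2\to0$ and $\pi_k\to0$. Then (26) holds without the remainder. Thus, for every $\Gamma>4/3$, there is a $\Gamma$-robust estimator with $\mathcal E(\hat x)=0$ under Assumption 3 at every noise level.

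**Remark 3 (Comparison with [3]).** Both schemes allow any solver and use $V_{\rm o}$ as an $M$-step Lyapunov function. In [3], only the initial state of the observer is optimized, and the result is fed back. Here the whole state sequence is optimized, and the observer runs undisturbed. We need stronger model assumptions than [3], and for $\ell>0$ we make no correction during large transients, because of (9a). The factor $\Gamma$ refers to (5) and (18), not to the constants in the pointwise RGES bound. Theorem 3 applies to both schemes.

## VI. Examples

Two closed-form examples show that neither the test nor the restriction to small noise can be omitted. In both, $x_0=\hat x_0=0$ and the observer is $z_{t+1}=f(z_t)$.

*The conditional mean is not robust with a uniform factor:* Let $n=2N+1$, and consider the shift register
$$x_{t+1}^{(1)}=w_t^{(1)},\qquad x_{t+1}^{(i+1)}=x_t^{(i)}+w_t^{(i+1)},\qquad y_t=x_t^{(N+1)}+v_t.$$
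Let $Q=\operatorname{diag}(1,1/\mu,\dots,1/\mu)$, $R=1/\mu$, and $S=qq^\top+\mu I$, where $q_{N+1}=0$ and $q_{N+1\mp i}=\pm1/(4i)$ for $1\le i\le N$.

The frequency response from $w^{(1)}$ to $q^\top x$ has modulus $\frac12|\sum_{i\le N}\sin(i\omega)/i|$. This is below $0.93$, by the classical bound $\int_0^\pi s^{-1}\sin s\,ds<1.86$ on these sums. For small $\mu$, the $H_\infty$-norm from $Q^{1/2}w$ to $S^{1/2}x$ is therefore below one, and the bounded real lemma gives Assumption 1.

For $t>n$, the first $N+1$ components of $x_t^\star$ vanish, and component $N+1+i$ equals $\frac{1+N\mu}{1+(N+1)\mu}\,y_{t-i}$. Apply this estimator to $w^{(1)}\equiv1$, with all other disturbances zero. Then $d_t=1$ and
$$q^\top(x_t-x_t^\star)\ge\tfrac14(1-\mu)\ln N,\qquad t>n.$$
The Kalman predictor is thus $\Gamma$-robust only if $\Gamma\ge(1-\mu)^2(\ln N)^2/16$, which is unbounded in $N$. By Remark 2, the test attains the same average accuracy with any $\Gamma>4/3$.

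*Small noise is needed for nonlinear systems:* Let $x=(x^a,x^b)\in\mathbb R^N\times\mathbb R^N$ and
$$x_{t+1}^a=w_t^a,\qquad x_{t+1}^b=\kappa(x_t^a)+w_t^b,\qquad y_t=v_t\in\mathbb R,$$
where $\kappa(s)=\sqrt{1+s^2}-1$ acts componentwise. Assumptions 1 and 2 hold with $V_{\rm o}=\|z^a-x^a\|^2+\frac14\|z^b-x^b\|^2$, $S=I/4$, $Q=I$, and $R=L=\ell=1$.

We have $z_t\equiv0$ and $\mathcal E(z)=N\bar\kappa^2/4$, where $\bar\kappa>0$ is the mean of $\kappa$ under $\mathcal N(0,\sigma^2)$. The same outputs arise from $w\equiv0$ and $x\equiv0$. Hence (5) bounds the long-run average of $\mathbb E\|\hat x_t\|_S^2$ by $\Gamma\sigma^2$, and every $\Gamma$-robust estimator satisfies
$$\sqrt{\mathcal E(\hat x)}\ge\sqrt{\mathcal E(z)}-\sqrt\Gamma\,\sigma.$$
For fixed $\sigma$ and $\Gamma$, the fraction of the excess error that can be removed tends to zero as $N\to\infty$. The threshold $\sigma_0$ in Corollary 1 must therefore depend on the system.

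## VII. Conclusion

For unconstrained systems with additive disturbances and bounded, Lipschitz Jacobians, we determined what accuracy costs in observer-based suboptimal MHE. If the observer's bound on the sum of squared errors is relaxed by a factor $\Gamma>1$, the fraction of its excess error that must remain under small, matched Gaussian noise is $\max\{4/\Gamma-3,0\}^2$ in the worst case over systems. One Gauss–Newton iteration and an explicit test approach this limit, while the robustness guarantee holds globally. We did not optimize the remainder in (26), and the horizons it certifies may be long. State constraints and non-additive disturbances remain open.
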